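# Minimax Bias of Linearized Rank Correlation among Concave Index Criteria

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Maximum rank correlation estimates the direction in a monotone single index model without any symmetry of the predictors, but its objective function is discontinuous. Its linearization is easy to maximize, but relies on linearity of expectation. We ask whether another concave objective can do better. We allow every upper semicontinuous objective that is jointly quasiconcave in the coefficient and the fitted indices, and that uses the observed predictors only through those indices. It may depend arbitrarily on the responses and the sample size. The dimension is fixed and at least two, and the predictors need only have a nonsingular covariance matrix. Performance is measured by the largest asymptotic angular error over monotone links and all directions. We prove that every such objective is matched or beaten by linearized rank correlation maximized over a suitable convex set, which depends on the predictor distribution. Consequently, an objective of this kind that is consistent for all links and directions exists if and only if the predictors are elliptical. For every design, the closed-form linearized estimator is within a factor of two of the best such objective, and this factor is sharp. For independent uniform predictors we find the exact minimax bias.

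*Some key words*: Complete class; Convex surrogate; Linearity of expectation; Maximum rank correlation; Minimax bias; Single index model.

## 1. INTRODUCTION

A central aim in single index regression is to estimate the index without modelling the link. Let $Y$ be a response and $X$ a $p$-vector of predictors, and suppose that

$$Y=f(X^{\mathrm T}\beta_0,\epsilon), \tag{1}$$

where $\epsilon$ is independent of $X$ and the unknown function $f$ is nondecreasing in its first argument. The maximum rank correlation estimator of Han (1987) is consistent and asymptotically normal under support and smoothness conditions (Sherman, 1993), with no symmetry required of $X$. Its objective is a step function, and exact computation has relied on tools such as mixed integer programming (Shin & Todorov, 2021).

Given a random sample $(Y_i,X_i)$ $(i=1,\ldots,n)$, Shen et al. (2023) replaced that objective by $U_n^{\mathrm T}\beta$, where

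$$U_n=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i<Y_j)(X_j-X_i), \tag{2}$$

and maximized it over an ellipsoid. The solution has a closed form. It is consistent under linearity of expectation, meaning that $E(X\mid X^{\mathrm T}\beta_0)$ is affine in $X^{\mathrm T}\beta_0$. The same assumption underlies the link-free consistency of least squares and other convex M-estimators (Brillinger, 1983; Ruud, 1983; Li & Duan, 1989), including recent work in high dimensions (Eftekhari et al., 2021).

This leaves open whether a better concave objective could retain the generality of Han's estimator. The candidates are numerous. They include U-statistics of growing order, losses tuned to the sample size, and convex programs that also estimate a transformation of the response.

The closest earlier results are more specific. Duan & Li (1991) bounded the bias of least squares when linearity fails. Long & Servedio (2010) constructed distributions on which label noise defeats convex margin losses, and van Rooyen et al. (2015) singled out the linear loss as being unaffected by such noise. Calauzènes et al. (2012) showed that convex surrogates are not calibrated for pairwise ranking under general preference distributions. These results concern either a particular estimator, or a fixed loss averaged over observations together with data chosen to defeat it. To our knowledge, none determines what concave maximization can achieve at a given design.

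In this paper, we answer that question in terms of maximum asymptotic bias, a standard going back to Huber (1964). We consider objectives that see the observed predictors only through the fitted indices, and any design with a nonsingular covariance matrix. Theorem 1 shows that nothing is lost by restricting attention to $U_n^{\mathrm T}\beta$ and choosing only the convex set over which it is maximized. Theorem 2 shows that the ellipsoid loses at most a factor of two. Theorem 3 is a converse to the theorem of Li & Duan (1989): consistency for all links and directions forces ellipticity, even if the objective is built with full knowledge of the predictor distribution. Theorem 4 solves the minimax problem exactly for independent uniform predictors. All proofs are in the supplementary material below.

## 2. METHODOLOGIES AND MAIN RESULTS

### 2.1. *Concave index criteria and their bias*

The dimension $p\ge2$ and the law of $X$ are fixed. Let $\mathbb Y=(Y_1,\ldots,Y_n)^{\mathrm T}$, and let $\mathbb X$ be the matrix with rows $X_i^{\mathrm T}$. Write $\|\cdot\|$ for the Euclidean norm and $\mathcal G$ for the class of bounded, continuous, strictly increasing functions on $\mathbb R$. With $Y'$ an independent copy of $Y$, define the mean rank function

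$$m(t)=E[\operatorname{sgn}\{f(t,\epsilon)-Y'\}].$$

We use two conditions.

(M) Model (1) holds with $\beta_0\ne0$ and $m\in\mathcal G$.

(C) The vector $X$ has mean $\mu$ and a finite, positive definite covariance matrix $\Sigma$.

Under these conditions $U_n$ converges almost surely to $U=E\{m(X^{\mathrm T}\beta_0)(X-\mu)\}$. Angles are defined by $\cos\angle(b,\beta)=\operatorname{corr}(X^{\mathrm T}b,X^{\mathrm T}\beta)$.

DEFINITION 1. *(Concave index criterion) A concave index criterion is a sequence $L=(L_n)$ of Borel functions $L_n:\mathbb R^n\times\mathbb R^n\times\mathbb R^p\to[-\infty,\infty)$ such that $\{(v,\beta):L_n(y,v,\beta)\ge t\}$ is closed and convex for every $y$ and $t$. Its estimates are the maximizers of*

$$\beta\mapsto L_n(\mathbb Y,\mathbb X\beta,\beta). \tag{3}$$

Thus only quasiconcavity is required. The criterion need not be additive, smooth, symmetric in the observations or convergent as $n\to\infty$. It may depend on the true law of $X$.

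The class contains the convex M-estimators of Li & Duan (1989), with the intercept profiled out. It also contains the Cox partial likelihood, pairwise hinge and logistic losses, and the concave members of the general class in Shen et al. (2023, §2.3) maximized over a solid ellipsoid. Convex penalties can be subtracted from any concave member, and convex constraints are imposed through the value $-\infty$.

Let $\Theta_n$ be the supremum of $\angle(\hat\beta,\beta_0)$ over the maximizers $\hat\beta$ of (3). Put $\Theta_n=\pi$ if there is no maximizer or if zero is one. All maximizers must be counted, since otherwise every estimator would arise from a constant criterion.

DEFINITION 2. *(Maximum bias) The asymptotic bias of $L$ in a given model is the least $r\ge0$ such that $\operatorname{pr}(\Theta_n>r+\eta)\to0$ for every $\eta>0$. Its supremum over the models satisfying (M) with coefficient $\beta_0$ is $B(L,\beta_0)$. The supremum over those in which $Y$ also has a prescribed distribution function $F$ is $B_F(L,\beta_0)$. Further suprema over $\beta_0\neq0$ are denoted by $B(L)$ and $B_F(L)$.*

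Each model is held fixed as $n\to\infty$. Hence $B(L)=0$ means ordinary pointwise consistency of the estimated direction.

### 2.2. *A complete class theorem*

For a compact convex set $K\subset\mathbb R^p$ with the origin in its interior, let $L^K$ be the criterion whose estimates are

$$\hat\beta_n^K\in\mathop{\arg\max}_{\beta\in K}U_n^{\mathrm T}\beta. \tag{4}$$

By (2), it is a concave index criterion. The choice $K=\{\beta:\beta^{\mathrm T}\Sigma\beta\le1\}$ gives the closed-form estimator of Shen et al. (2023), which is proportional to $\Sigma^{-1}U_n$. Replacing $\Sigma$ by the sample covariance matrix does not change its limit.

THEOREM 1. *(Complete class) Assume (C). Let $r$ be an upper semicontinuous function of direction with values in $[0,\pi/2)$. Suppose that a concave index criterion $L$ satisfies*

$$B_F(L,\beta_0)\le r(\beta_0)\quad\text{for all }\beta_0\ne0,$$

*for some nondegenerate distribution function $F$. Then there is a compact convex set $K$, with the origin in its interior, such that*

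$$B(L^K,\beta_0)\le r(\beta_0)\quad\text{for all }\beta_0\ne0.$$

*In particular, under (C), every nondegenerate $F$ satisfies*

$$\inf_LB_F(L)=\inf_LB(L)=\inf_KB(L^K), \tag{5}$$

*where $L$ ranges over all concave index criteria.*

A guarantee obtained by any concave index criterion can therefore be obtained from the single $p$-vector $U_n$. The hypothesis concerns only one response distribution, which may be binary or continuous. Knowing that distribution does not help.

*Remark 1.* The proof follows the pattern of revealed preference theory (Afriat, 1967). We couple samples from several models so that they share their responses and most of their predictor rows. Convexity then makes the direction chosen in one sample behave like a hyperplane separating its vector $U$ from those of samples with a lower optimal value. These hyperplanes support a convex set, whose polar is $K$. The main difficulty is that an arbitrary criterion obeys no law of large numbers. We must deduce from the bias bound itself that its supporting hyperplanes respond more to the signal than to the coupling noise.

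### 2.3. *The closed-form estimator and the linearity assumption*

Define

$$\Delta=\sup_{\beta,t}\angle\big[\beta,\ \Sigma^{-1}\{E(X\mid X^{\mathrm T}\beta>t)-\mu\}\big],$$

where the supremum is over pairs with $0<\operatorname{pr}(X^{\mathrm T}\beta>t)<1$. This number lies in $[0,\pi/2]$ and depends only on the design.

THEOREM 2. *(Factor of two) Under (C), the closed-form estimator has maximum bias $\Delta$. Every concave index criterion $L$ satisfies $B_F(L)\ge\Delta/2$ for every nondegenerate $F$.*

We call $X$ elliptical if the law of $\Sigma^{-1/2}(X-\mu)$ is invariant under orthogonal maps.

THEOREM 3. *(Necessity of linearity) Under (C), the following statements are equivalent.*

*(i) Some concave index criterion has $B_F(L)=0$ for some nondegenerate $F$.*

*(ii) The vector $X$ satisfies linearity of expectation in every direction.*

*(iii) The vector $X$ is elliptical.*

*(iv) The closed-form estimator is consistent in direction in every model satisfying (M).*

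The equivalence of (ii) and (iii) is due to Eaton (1986), and their sufficiency for (iv) to Shen et al. (2023). The new implication is from (i) to (ii).

*Remark 2.* The lower bounds use models in the class of Han (1987), in which the dependence of $Y$ on $X$ is weak but fixed as $n$ grows. They do not address classes with a prescribed minimum signal strength. They also use all directions, so they do not address a parameter space restricted by a normalization such as $\beta_1=1$. Typical directions in high dimensions can behave much better than the worst one (Hall & Li, 1993).

*Remark 3.* The theorems identify what a method must give up to be consistent at a nonelliptical design. It must either abandon quasiconcavity, as Han's estimator does, or use the predictors other than through $\mathbb X\beta$. Reweighting (Ruud, 1986; Cook & Nachtsheim, 1994) and alternating link estimation (Kalai & Sastry, 2009; Dai et al., 2022) lie outside Definition 1. Our results do not limit them.

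## 3. EXACT MINIMAX BIAS FOR UNIFORM PREDICTORS

Shen et al. (2023, §5.1) used independent uniform predictors to examine sensitivity to the linearity assumption. For this design, (5) can be evaluated. Define

$$w=(w_1,\ldots,w_p)^{\mathrm T},\qquad w_k=k^{1/2}-(k-1)^{1/2}.$$

THEOREM 4. *(Uniform design) Let the components of $X$ be independent and uniform on a common interval. For every nondegenerate $F$,*

$$\inf_LB_F(L)=\arccos(1/\|w\|),\qquad \Delta=\arccos(p^{-1/2}).$$

*The infimum is attained by (4), with $K$ the convex hull of all signed permutations of $w$.*

The optimal estimator keeps the signs of the components of $U_n$ and replaces its $k$th largest absolute component by $w_k$. Table 1 evaluates the two formulae. The case $p=2$ shows that the constant $1/2$ in Theorem 2 cannot be increased. Since $\|w\|^2\sim(\log p)/4$, the minimax bias tends to a right angle as $p$ grows.

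Table 1: Maximum bias in degrees for independent uniform predictors.

| | $p=2$ | $p=5$ | $p=15$ | $p=30$ |
|---|---|---|---|---|
| Best concave index criterion | 22.5 | 32.3 | 39.4 | 42.6 |
| Closed-form estimator | 45.0 | 63.4 | 75.0 | 79.5 |

## SUPPLEMENTARY MATERIAL

### S1. *A family of models*

Replacing $X$ by $\Sigma^{-1/2}(X-\mu)$ and $\beta$ by $\Sigma^{1/2}\beta$ changes $(\mathbb X\beta,\beta)$ by a fixed invertible linear map. It preserves Definition 1, the angles and $U_n^{\mathrm T}\beta$. We therefore take $\mu=0$ and $\Sigma=I_p$, so that angles are Euclidean. The suprema and selections below are taken universally measurable, and probability spaces are completed.

For $g\in\mathcal G$, put $u_g(\beta)=E\{g(X^{\mathrm T}\beta)X\}$. Then $u_g(0)=0$, and $U=u_m(\beta_0)$ under (M).

LEMMA S1. *(i) If $\beta\ne\beta'$, then $(\beta-\beta')^{\mathrm T}\{u_g(\beta)-u_g(\beta')\}>0$. The map $u_g$ is a homeomorphism of $\mathbb R^p$ onto an open set.*

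*(ii) For any $u\ne0$ and $\eta>0$, there are $g\in\mathcal G$ and $\beta\ne0$ with $u_g(\beta)=u$ and $\angle(\beta,u)\le\eta$.*

*Proof.* The inequality follows from (C) and strict monotonicity of $g$. Thus $u_g$ is continuous and injective, and invariance of domain gives (i).

For (ii), take $g(t)=R\tanh(t/R)$. By dominated convergence, $u_g(\beta)\to\beta$ uniformly on compact sets as $R\to\infty$. For large $R$, the map $\beta\mapsto u+\beta-u_g(\beta)$ sends any prescribed small closed ball about $u$ into itself. Brouwer's theorem supplies the required $\beta$. ∎

Let $\mathcal I$ be the set of pairs $j=(\beta_j,g_j)$ with $\beta_j\ne0$, $g_j\in\mathcal G$ and $Eg_j(X^{\mathrm T}\beta_j)=0$. Write $u_j=u_{g_j}(\beta_j)$. Centring $g$ does not alter $u_g$.

Fix a nondegenerate $F$, and let $0<\tau<1/\sup|g_j|$. Given $X$, let $\tilde Y$ have density $1+\tau(2z-1)g_j(X^{\mathrm T}\beta_j)$ for $0<z<1$, and put $Y=F^{-1}(\tilde Y)$. Given $X^{\mathrm T}\beta_j=t$, the distribution function of $\tilde Y$ is $z-\tau g_j(t)z(1-z)$, which decreases in $t$. Its inverse gives a representation (1). Marginally $\tilde Y$ is uniform, so $Y$ has distribution $F$.

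Put $a(y)=F(y)+F(y-)-1$, so that $a(Y)=E(2\tilde Y-1\mid Y)$ and $|a|\le1$. The mean rank function is $\tau E\{a(Y)^2\}g_j$, and hence (M) holds. The law of $X$ given $Y=y$ is

$$\{1+\tau a(y)g_j(x^{\mathrm T}\beta_j)\}P_X(dx). \tag{S1}$$

We call this model $j$ at strength $\tau$.

### S2. *Two lemmas*

Fix $n$ and $y\in\mathbb R^n$, and write $\ell(v,\beta)=L_n(y,v,\beta)$. If $\ell$ attains its global supremum, fix one point $z_0$ at which it does. For an $n\times p$ matrix $\mathbb X$, define the subspace

$$\mathcal E(\mathbb X)=\{(\mathbb X\beta,\beta):\beta\in\mathbb R^p\}.$$

Call $\mathbb X$ *regular* if $\ell$ has a maximizer on $\mathcal E(\mathbb X)$, the origin is not a maximizer, and $z_0\notin\mathcal E(\mathbb X)$ whenever $z_0$ exists.

LEMMA S2. *Each regular $\mathbb X$ can be assigned a score $\Lambda(\mathbb X)$ in lexicographically ordered $\mathbb R^2$, a unit vector $b(\mathbb X)$ that is a limit of directions of maximizers, and a unit vector $\psi(\mathbb X)\in\mathbb R^n$, such that for regular $\mathbb X$ and $\mathbb X'$,*

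$$\Lambda(\mathbb X')\ge\Lambda(\mathbb X)\quad\Longrightarrow\quad b(\mathbb X')^{\mathrm T}(\mathbb X'-\mathbb X)^{\mathrm T}\psi(\mathbb X)\ge0. \tag{S2}$$

*Proof.* Let $t$ be the maximum of $\ell$ on $\mathcal E(\mathbb X)$, and put $A_t=\{\ell\ge t\}$. Let $A_t^+=\{\ell>t\}$ if this set is nonempty, and $A_t^+=\{z_0\}$ otherwise. Let $d$ be the distance between $A_t\cap\mathcal E(\mathbb X)$ and $A_t^+$, and set $\Lambda(\mathbb X)=(t,-d)$. The second coordinate serves to break ties.

Choose maximizers $(\mathbb X\beta^l,\beta^l)$ whose distances to $A_t^+$ tend to $d$, such that $\beta^l/\|\beta^l\|$ converges. Its limit is $b(\mathbb X)$. The set of maximizers is closed and omits the origin, so $\inf_l\|\beta^l\|>0$.

The set

$$A=A_t^+\cup\{z\in A_t:\operatorname{dist}(z,A_t^+)<d\}$$

equals its first part if $d=0$ and its second part otherwise. It is therefore nonempty and convex, and it is disjoint from $\mathcal E(\mathbb X)$. Some nonzero linear functional vanishes on $\mathcal E(\mathbb X)$ and is nonnegative on $A$. After scaling, it has the form $(v,\beta)\mapsto\psi^{\mathrm T}(v-\mathbb X\beta)$ with $\|\psi\|=1$.

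Suppose that $\Lambda(\mathbb X')=(t',-d')\ge(t,-d)$, and let $z^l$ be the maximizers chosen for $\mathbb X'$. If $t'>t$, then $z^l\in A$. If $t'=t$ and $d'\le d$, moving from $z^l$ towards $A_t^+$ within $A_t$ shows that $\operatorname{dist}(z^l,A)\to0$. In both cases the functional has nonnegative lower limit along $z^l$. Dividing by the norms of the coefficient vectors gives (S2). ∎

The next lemma controls rows of large norm, so that no tail condition is needed.

LEMMA S3. *For fixed $x_1,\ldots,x_n\in\mathbb R^p$, let $Z_q=\sum_i(\xi_i-q)x_i$, where the $\xi_i$ are independent Bernoulli variables with mean $q$. Let $H\ge2$ be an integer and let $R>0$. If $\operatorname{pr}(\|Z_{1/H}\|>R)<1/112$, then for all $0<\delta<1$ and $z>0$,*

$$\operatorname{pr}(\|Z_{1-\delta}\|>z)\le H\delta+33H^2\delta R^2/z^2.$$

*Proof.* Add zero vectors if necessary so that $n\ge H$, and order the vectors by decreasing norm. With $q=1/H$, put

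$$x_*=\sum_{i\le H}x_i,\qquad \sigma^2=\sum_{i>H}\|x_i\|^2,\qquad V=\sum_{i>H}(\xi_i-q)x_i.$$

The events that none, or exactly one, of $\xi_1,\ldots,\xi_H$ equals one each have probability at least $1/4$. Hence, with $\iota$ uniform on $\{1,\ldots,H\}$ and independent of $V$,

$$\operatorname{pr}(\|V-qx_*\|>R)<1/28,\qquad \operatorname{pr}(\|V-qx_*+x_\iota\|>R)<1/28.$$

It follows that $\|x_H\|\le2R$. For an independent copy $V'$, it also follows that $\operatorname{pr}(\|V-V'\|>2R)<1/14$.

Let $v=E\|V-V'\|^2=2q(1-q)\sigma^2$. Expanding the fourth power gives $E\|V-V'\|^4\le3v^2+4R^2v$. If $v\ge8R^2$, the Paley–Zygmund inequality gives $\operatorname{pr}(\|V-V'\|^2>v/2)\ge1/14$, a contradiction. Thus $v<8R^2$ and $\sigma^2\le8HR^2$. Chebyshev's inequality gives $\operatorname{pr}(\|V\|>4R)\le1/4$, and so $\|x_*\|\le5HR$.

Now take $q=1-\delta$. Except with probability at most $H\delta$, we have $\xi_1=\cdots=\xi_H=1$. On that event $Z_q$ equals $\delta x_*+\sum_{i>H}(\xi_i-q)x_i$, whose mean squared norm is at most $\delta^2\|x_*\|^2+\delta\sigma^2\le33H^2\delta R^2$. Markov's inequality completes the proof. ∎

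### S3. *Comparison of finitely many models*

Assume the hypothesis of Theorem 1. Put

$$\bar r=\max r<\pi/2,\qquad\omega=(\pi/2-\bar r)/4,\qquad\kappa=\sin\omega.$$

By Lemma S1(ii), there is a finite set $\mathcal N\subset\mathcal I$ with three properties: the $u_k$ $(k\in\mathcal N)$ are unit vectors, every direction is within angle $\omega$ of one of them, and $\angle(\beta_k,u_k)\le\omega$. Any unit vectors $b_k$ with $\angle(b_k,\beta_k)\le\bar r+\omega$ then satisfy

$$0\le b_k^{\mathrm T}u_k\le1\quad(k\in\mathcal N),\qquad \min_{k\in\mathcal N}b_k^{\mathrm T}z\le-\kappa\|z\|\quad(z\in\mathbb R^p). \tag{S3}$$

PROPOSITION S1. *Let $\mathcal J$ be finite with $\mathcal N\subset\mathcal J\subset\mathcal I$, and let $0<\eta\le\omega$. There exist $k_0\in\mathcal N$, a set $S\subset\mathcal J$ containing $k_0$, and unit vectors $b_k$ $(k\in\mathcal J)$ such that $\angle(b_k,\beta_k)\le r(\beta_k)+\eta$ and*

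$$b_k^{\mathrm T}(u_k-u_j)\ge-\eta\quad\text{for all }j\in S,\ k\in(\mathcal J\setminus S)\cup\{k_0\}.$$

*Proof. Step 1: choice of constants and responses.* Let $\mathbb G$ and $\mathbb G'$ be independent matrices whose rows are independent copies of $X$. There is $c\in(0,1]$ such that, for every $n$ and every unit $\psi\in\mathbb R^n$,

$$\operatorname{pr}\{\|(\mathbb G-\mathbb G')^{\mathrm T}\psi\|>c\}\ge c. \tag{S4}$$

Indeed, the first coordinate is $\sum_i\psi_i\zeta_i$, with the $\zeta_i$ independent, identically distributed, symmetric and of variance two. The inequalities of Khintchine and Jensen give

$$E\Big|\sum_i\psi_i\zeta_i\Big|\ge2^{-1/2}E\Big(\sum_i\psi_i^2\zeta_i^2\Big)^{1/2}\ge2^{-1/2}E|\zeta_1|,$$

and the Paley–Zygmund inequality gives (S4).

Set $\alpha=c/(500|\mathcal N|)$. Choose an integer $N$, put $N_1=(N+1)|\mathcal J|$, and then choose an integer $H\ge2$, so that with $\theta=1/H$,

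$$|\mathcal J|(N+1)^{-1/2}\le\alpha/5,\qquad N_1|\mathcal N|\theta/\alpha^2\le\alpha/5.$$

Constants denoted by $C$ may depend on all the preceding quantities, but not on $\tau$, $n$ or $y$.

Let $\Gamma=\max_{j\in\mathcal J}\sup|g_j|$. Fix $0<\tau\le1/(4\Gamma)$ small enough for Steps 4 and 5, whose requirements involve only such constants. Put $\rho=1-2\tau\Gamma$.

In model $j$, given $\mathbb Y=y$, the rows of $\mathbb X$ are independent with the laws $\nu_{ji}$ specified by (S1). Let $P_j$ be their product. Call $\mathbb X$ *$j$-good* if it is regular and $\angle\{b(\mathbb X),\beta_j\}\le r(\beta_j)+\eta$.

Under model $j$, the probability of being $j$-good tends to one. This follows from the bias hypothesis once we exclude $z_0\in\mathcal E(\mathbb X)$. If the coefficient part of $z_0$ is zero, that event makes the origin a maximizer. Otherwise it confines each row to a prescribed hyperplane. By (C), the $P_X$-measures of hyperplanes are bounded away from one. Since $\nu_{ji}\ge P_X/2$, the event has exponentially small probability, uniformly in $y$.

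The law of $\mathbb Y$ is the same in all the models. We can therefore fix $n$ and $y$ such that

$$P_j(\mathbb X\text{ is not }j\text{-good})\le\alpha/(5N_1)\qquad(j\in\mathcal J).$$

From now on $y$ is fixed. Irregular matrices receive the score $(-\infty,0)$.

*Step 2: resampling.* For $q\le\rho$, we have $\nu_{ki}\ge q\nu_{ji}$. Let $Q_{jk}^q$ be the kernel that acts independently on the rows, keeping row $i$ with probability $q$ and otherwise redrawing it from $(\nu_{ki}-q\nu_{ji})/(1-q)$. It carries $P_j$ to $P_k$. Applying $Q_{jk}^q$ and then $Q_{kl}^{q'}$ gives $Q_{jl}^{qq'}$. The kernel $Q_{jj}^q$ is reversible with respect to $P_j$.

For a fixed matrix $\mathbb X$ and unit vector $\psi$, write

$$s=\tau\sum_i\psi_ia(y_i),\qquad\lambda=-\mathbb X^{\mathrm T}\psi.$$

If $\mathbb X'$ is drawn from $Q_{jk}^q(\mathbb X,\cdot)$ and $\xi_i$ indicates that row $i$ is kept, then

$$(\mathbb X'-\mathbb X)^{\mathrm T}\psi=Z_q+(1-q)\lambda+W, \tag{S5}$$

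where $Z_q=\sum_i(\xi_i-q)\psi_iX_i$ and $W=\sum_i(1-\xi_i)\psi_iX_i'$. By (S1),

$$EW=s(u_k-qu_j),\qquad E\|W-EW\|^2\le p(1-q+2\tau\Gamma). \tag{S6}$$

*Step 3: a low score.* For each $k\in\mathcal N$, take an $\alpha$-quantile of $\Lambda$ under $P_k$. Such a quantile exists in the extended lexicographic plane: choose its first coordinate and then its second. Let $t_*$ be the least of these quantiles, attained at $k_0$. Then

$$P_{k_0}(\Lambda\le t_*)\ge\alpha,\qquad P_k(\mathcal A_k)\ge1-2\alpha\quad(k\in\mathcal N),$$

where $\mathcal A_k$ is the set of $k$-good matrices with $\Lambda\ge t_*$.

Call $\mathbb X$ *$j$-typical* if $Q_{jk}^\theta(\mathbb X,\mathcal A_k)\ge1-3\alpha$ for every $k\in\mathcal N$. Draw $\mathbb X$ from $P_j$ and apply $Q_{jk}^\theta$. Since $\theta\nu_{ji}\le\nu_{ki}$, any square-integrable function $\phi$ of one row satisfies

$$\operatorname{var}[E\{\phi(X_i')\mid X_i\}]=\theta^2\operatorname{var}\{\phi(X_i)\}\le\theta\operatorname{var}\{\phi(X_i')\}.$$

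For independent pairs, the maximal correlation between the two vectors equals the largest maximal correlation within a pair (Witsenhausen, 1975). Hence $Q_{jk}^\theta(\mathbb X,\mathcal A_k)$ has variance at most $\theta$. Its mean is at least $1-2\alpha$, so

$$P_j(\mathbb X\text{ is not }j\text{-typical})\le|\mathcal N|\theta/\alpha^2\le\alpha/(5N_1).$$

*Step 4: the signal dominates the resampling noise.* Fix a regular, $j$-typical matrix $\mathbb X$ with $\Lambda(\mathbb X)\le t_*$, and take $\psi=\psi(\mathbb X)$. We first show that

$$s\ge\kappa c/4,\qquad\|\lambda\|\le Cs. \tag{S7}$$

Draw $\mathbb G$ as in Step 1. For each $k\in\mathcal N$, obtain $\mathbb X_k^*$ with law $P_k$ by keeping each row of $\mathbb G$ with probability $\rho$ and otherwise redrawing it from $(\nu_{ki}-\rho P_X)/(1-\rho)$. The vector $(\mathbb X_k^*-\mathbb G)^{\mathrm T}\psi-su_k$ has mean zero and mean squared norm at most $C\tau$. For small $\tau$, its norm is at most $\kappa c/4$ with probability at least $1-\alpha$.

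With probability at least $1-3|\mathcal N|\alpha$, these bounds hold and $\mathbb X_k^*\in\mathcal A_k$ for every $k\in\mathcal N$. On that event, (S2) and the first part of (S3) give

$$b(\mathbb X_k^*)^{\mathrm T}(\mathbb G^{\mathrm T}\psi+\lambda)\ge-\max(s,0)-\kappa c/4\qquad(k\in\mathcal N).$$

The second part of (S3) then yields

$$\|\mathbb G^{\mathrm T}\psi+\lambda\|\le R,\qquad R=\max(s,0)/\kappa+c/4.$$

Apply this to two independent copies of $\mathbb G$. Since $6|\mathcal N|\alpha<c$, inequality (S4) forces $2R\ge c$, which is the first part of (S7). Also $\|\mathbb G^{\mathrm T}\psi\|\le2p^{1/2}$ with probability at least $3/4$. Thus $\|\lambda\|\le R+2p^{1/2}\le Cs$.

Next, for each $k\in\mathcal N$, draw a matrix from $Q_{jk}^\theta(\mathbb X,\cdot)$, using the same indicators $\xi_i$ for all $k$. By typicality and (S6), with probability at least $1-4|\mathcal N|\alpha$, every one of these matrices belongs to its set $\mathcal A_k$ and has $\|W-EW\|\le(2p/\alpha)^{1/2}$. On that event, (S2), (S3) and (S5)–(S7) imply $\|Z_\theta\|\le Cs$. Since $4|\mathcal N|\alpha<1/112$, Lemma S3 applies to the vectors $\psi_iX_i$.

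Now let $k\in\mathcal J$ and $q=\rho^l$ with $1\le l\le N_1$, so that $1-q\le C\tau$. Draw $\mathbb X'$ from $Q_{jk}^q(\mathbb X,\cdot)$. By (S5) and (S6),

$$(\mathbb X'-\mathbb X)^{\mathrm T}\psi-s(u_k-u_j)=Z_q+(1-q)(\lambda+su_j)+(W-EW).$$

For small $\tau$, the middle term has norm at most $\eta s/3$. By Lemma S3, (S6) and (S7), the same holds for each of the other two terms, except with probability $C\tau$. Because $s>0$, implication (S2) gives

$$\operatorname{pr}\{\mathbb X'\text{ is regular},\ \Lambda(\mathbb X')\ge\Lambda(\mathbb X),\ b(\mathbb X')^{\mathrm T}(u_k-u_j)<-\eta\mid\mathbb X\}\le C\tau. \tag{S8}$$

*Step 5: a chain through the models.* Visit the members of $\mathcal J$ in a fixed order, repeatedly, in passes numbered $0,\ldots,N$. Start with the law of the first model, and use $Q_{jk}^\rho$ to move from model $j$ to the next model $k$. Write $\mathbb X_j^l$ for the matrix at model $j$ in pass $l$, and $\Lambda_j^l$ for its score. Then $\mathbb X_j^l$ has law $P_j$. The kernel between any two of the $N_1$ states, taken in time order, has the form used in (S8).

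For fixed $j$, the chain $(\mathbb X_j^l)_l$ is stationary and reversible. We claim that

$$\operatorname{pr}(\Lambda_j^N<\Lambda_j^l\text{ for all }0\le l<N)\le(N+1)^{-1/2}. \tag{S9}$$

Extend this chain to all integer times, and let $\phi(\mathbb X_j^N)$ be the conditional probability of the event in (S9). Given the present, the past and future are independent and identically distributed. Thus $E\phi^2$ is the probability that the score at time $N$ is strictly below all other scores within $N$ steps on either side. Two times with this property must be more than $N$ apart. Stationarity gives $E\phi^2\le1/(N+1)$, and (S9) follows.

Consider the following four requirements.

(a) Every $\mathbb X_j^l$ is $j$-good.

(b) Every $\mathbb X_j^l$ is $j$-typical.

(c) The event in (S8) occurs for no pair of states whose earlier member is regular, typical and has score at most $t_*$.

(d) For every $j$, some $l<N$ satisfies $\Lambda_j^l\le\Lambda_j^N$.

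Each fails with probability at most $\alpha/5$, provided that $N_1^2C\tau\le\alpha/5$. The event $\Lambda_{k_0}^N\le t_*$ has probability at least $\alpha$. Some outcome therefore satisfies it and all four requirements.

At that outcome, put $b_k=b(\mathbb X_k^N)$ and $S=\{j:\Lambda_j^N\le\Lambda_{k_0}^N\}$. Let $j\in S$, and let $k\notin S$ or $k=k_0$. By (d), there is $l<N$ with

$$\Lambda_j^l\le\Lambda_j^N\le\Lambda_{k_0}^N\le\min(t_*,\Lambda_k^N).$$

Requirement (c), applied to $\mathbb X_j^l$ and $\mathbb X_k^N$, gives $b_k^{\mathrm T}(u_k-u_j)\ge-\eta$. Requirement (a) gives the angle bounds. ∎

### S4. *Proof of Theorem 1*

The possible choices of $k_0\in\mathcal N$, of a subset of $\mathcal I$, and of a unit vector for each member of $\mathcal I$ form a compact product space. For each $(\mathcal J,\eta)$, the conclusions of Proposition S1 define a nonempty closed subset. These subsets have the finite intersection property. The conclusions therefore hold with $\mathcal J=\mathcal I$ and $\eta=0$.

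Let $D$ be the closed convex hull of $\{u_j:j\in S\}$. It contains the unit vector $u_{k_0}$ and lies in the half-space $\{z:b_{k_0}^{\mathrm T}z\le b_{k_0}^{\mathrm T}u_{k_0}\}$. Moreover, $\angle(b_k,\beta_k)\le r(\beta_k)$ for all $k$, and

$$u_k\notin D\quad\Longrightarrow\quad b_k^{\mathrm T}z\le b_k^{\mathrm T}u_k\quad\text{for all }z\in D. \tag{S10}$$

We show that $D$ is bounded and has the origin in its interior. Suppose that $z\in D$, $\angle(u,z)\le\omega$ and $0<\|u\|<\kappa\|z\|$. Lemma S1(ii) gives $k$ with $u_k=u$ and $\angle(\beta_k,u)\le\omega$. Then $\angle(b_k,z)\le\bar r+2\omega$, so

$$b_k^{\mathrm T}z\ge\kappa\|z\|>b_k^{\mathrm T}u.$$

By (S10), $u\in D$. Repeat this step at most $\lceil\pi/\omega\rceil$ times along great circles. It follows that $D$ contains the ball about the origin of radius $c'\|z\|$, where $c'>0$ depends only on $\omega$. Taking $z=u_{k_0}$ shows that the origin is interior. Since $D$ lies in a half-space, it is also bounded.

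Define

$$K=\{b:b^{\mathrm T}z\le1\text{ for all }z\in D\},\qquad h(u)=\max_{b\in K}b^{\mathrm T}u.$$

Then $K$ is compact and convex with the origin in its interior, and $D=\{h\le1\}$. The subdifferential $\partial h(u)$ is the set of maximizers of $b^{\mathrm T}u$ on $K$. We claim that

$$\angle(b,\beta)\le r(\beta)\quad\text{for all }g\in\mathcal G,\ \beta\ne0,\ b\in\partial h\{u_g(\beta)\}. \tag{S11}$$

Put $u=u_g(\beta)$, which is nonzero. Apply (S10) to the centred version of $tg$, and let $t$ decrease to $1/h(u)$. A limit point of the resulting unit vectors is an outer normal to $D$ at $u/h(u)$, within angle $r(\beta)$ of $\beta$. If $h$ is differentiable at $u$, this normal has the direction of $\nabla h(u)$, which proves the claim in that case.

In general, $\partial h(u)$ is the convex hull of the limits of $\nabla h(u')$ as $u'\to u$ through points of differentiability (Rockafellar, 1970, Theorem 25.6). By Lemma S1(i), such points near $u$ have the form $u_g(\beta')$ with $\beta'\to\beta$. Upper semicontinuity of $r$ puts every limit within angle $r(\beta)$ of $\beta$. The vectors within this angle form a convex cone, which proves (S11).

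In any model satisfying (M), $U_n\to U=u_m(\beta_0)$ almost surely. Compactness of $K$ implies that all limit points of maximizers in (4) lie in $\partial h(U)$. These points are nonzero because $h(U)>0$. Thus (S11) gives $B(L^K,\beta_0)\le r(\beta_0)$.

For (5), the three infima are clearly in nondecreasing order. If $B_F(L)<\pi/2$, apply the result just proved with $r$ constant and equal to $B_F(L)$. Otherwise the ellipsoid already does as well, because $\beta_0^{\mathrm T}U>0$. ∎

### S5. *Proofs of Theorems 2 and 3*

*Proof of Theorem 2.* The closed-form estimator converges in direction to $U$. For $g\in\mathcal G$, Fubini's theorem gives

$$u_g(\beta)=\int E\{XI(X^{\mathrm T}\beta>t)\}\,dg(t).$$

Every nonzero integrand lies in the convex cone of vectors within angle $\Delta$ of $\beta$. Hence the maximum bias is at most $\Delta$. Conversely, each indicator $I(\cdot>t)$ is a bounded pointwise limit of members of $\mathcal G$. By §S1, every member of $\mathcal G$ is a mean rank function up to a positive affine map. The maximum bias therefore equals $\Delta$.

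Let $r=B_F(L)$. If $r\ge\pi/2$, the lower bound is immediate. Otherwise (S11) holds with this constant $r$. Take $u=u_g(\beta)$ and $b\in\partial h(u)$, so that $\angle(b,\beta)\le r$. By Lemma S1(ii), the same $u$ arises from coefficients whose directions are arbitrarily close to that of $u$. Hence (S11) also gives $\angle(b,u)\le r$. Thus $\angle(u,\beta)\le2r$, and so $\Delta\le2r$. ∎

*Proof of Theorem 3.* If (i) holds, Theorem 2 gives $\Delta=0$. Then $E\{e^{\mathrm T}XI(X^{\mathrm T}\beta>t)\}=0$ for all $t$ and all $e$ orthogonal to $\beta$. This says that $E(e^{\mathrm T}X\mid X^{\mathrm T}\beta)=0$, which for standardized $X$ is equivalent to (ii).

Under (ii), the derivative of the characteristic function of $X$ at $\beta$ vanishes in every direction orthogonal to $\beta$. The characteristic function is then constant on spheres, giving (iii). Under (iii), $U$ is fixed by every reflection that fixes $\beta_0$. It is therefore a positive multiple of $\beta_0$, giving (iv). Finally, (iv) implies (i). ∎

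### S6. *Proof of Theorem 4*

We may take $X$ uniform on $[-1,1]^p$; this common rescaling affects neither angles, Lemma S1(i) nor (S11). Let $1_k$ have its first $k$ entries equal to one and the others zero. These vectors generate the cone

$$\mathcal W=\{b:b_1\ge\cdots\ge b_p\ge0\}.$$

Put $r_p=\arccos(1/\|w\|)$. Since $w^{\mathrm T}1_k=k^{1/2}$, we have $\angle(w,1_k)=r_p$ for every $k$. Thus all of $\mathcal W$ is within angle $r_p$ of $w$.

*Upper bound.* Suppose that reflection in the hyperplane orthogonal to $e$ preserves the law of $X$. It then commutes with $u_g$. Lemma S1(i), applied to $\beta$ and its reflection, shows that $e^{\mathrm T}u_g(\beta)$ has the sign of $e^{\mathrm T}\beta$. If the latter is zero, so is the former, by symmetry. Hence $U$ and $\beta_0$ belong to exactly the same cones $\sigma\mathcal W$, where $\sigma$ ranges over signed permutations.

The entries of $w$ are positive and strictly decreasing. The vertex $\sigma w$ therefore maximizes $b^{\mathrm T}U$ over the stated set $K$ if and only if $U\in\sigma\mathcal W$. Each maximizing vertex is within angle $r_p$ of $\beta_0$, and so is every convex combination of them. This proves $B(L^K)\le r_p$.

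*The value of $\Delta$.* Any two generators of $\mathcal W$, and hence any two of its nonzero vectors, make an angle at most $\arccos(p^{-1/2})$. This bounds $\Delta$ from above. For equality, take $\beta$ with positive entries and arbitrarily close to $1_1$. As $t$ increases to the maximum of $X^{\mathrm T}\beta$, the vector $E(X\mid X^{\mathrm T}\beta>t)$ tends to $1_p$.

*Lower bound.* Fix $\eta>0$, and let

$$O_k=\{u_g(\beta):g\in\mathcal G,\ \angle(\beta,1_k)<\eta\}.$$

This set is open by Lemma S1(i). We claim that it contains every $u=\sum_{l=k}^pc_l1_l$ with all $c_l>0$.

Take $\beta=(1,\ldots,1,\delta,\delta^2,\ldots,\delta^{p-k})^{\mathrm T}$, with $k$ leading ones. For $l=k,\ldots,p$, define

$$e_l(\delta)=E\Big\{X\ \Big|\ \sum_i\beta_i(1-X^{(i)})<\delta^{l-k+1/2}\Big\},$$

where $X^{(i)}$ is the $i$th component of $X$. On the conditioning event, the first $l$ components are within $\delta^{1/2}$ of one. For small $\delta$, the conditional density of the other components is proportional to

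$$\Big\{\delta^{l-k+1/2}-\sum_{i>l}\beta_i(1-x_i)\Big\}^l,$$

so it converges uniformly to the uniform density. Hence $e_l(\delta)\to1_l$ as $\delta\to0$.

The set $\{u_g(\beta):g\in\mathcal G\}$ is a convex cone. By symmetry it lies in the span of $1_k,\ldots,1_p$, and its closure contains each $e_l(\delta)$. For small $\delta$, these vectors form a basis of that span in which $u$ has positive coordinates. Thus $u$ is in the relative interior of the closure of the cone, and hence in the cone itself. This proves the claim.

Start with $1_p\in O_p$, and successively add sufficiently small positive multiples of $1_{p-1},\ldots,1_1$. The claim and openness give a point $u\in O_1\cap\cdots\cap O_p$.

Suppose that $r=B_F(L)<\pi/2$, and take $\eta<\pi/2-r$. By (S11), a unit vector $b$ in the direction of any element of $\partial h(u)$ is within angle $r+\eta$ of every $1_k$. Write $w=\sum_kd_k1_k$, with $d_k>0$. Then

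$$\|w\|\ge b^{\mathrm T}w\ge\cos(r+\eta)\sum_kd_kk^{1/2}=\cos(r+\eta)\|w\|^2.$$

Letting $\eta\to0$ gives $r\ge r_p$. ∎
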